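\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bze}{\boldsymbol{\zeta}}

\begin{document}
\title{Pilot-Free Control over Band-Limited Fading:\\ The Exact Cost Exponent via Fade Anticipation}
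\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pilot-free wireless control loop, the controller learns the fading channel only from the response of the plant to its own commands. We determine the resulting cost for strongly unstable plants. The fading is stationary Rayleigh, with a Doppler spectrum that fills finitely many bands of total normalized width $\beta\in(0,1)$, as in Clarke's model. The plant is linear, controllable, fully observed and of fixed order, and $M$ is the product of the magnitudes of its unstable poles. For single-input plants disturbed only by receiver noise, we prove that the optimal quadratic cost equals the linear quadratic Gaussian (LQG) cost without fading times $M^{2\beta/(1-\beta)+o(1)}$ as $M\to\infty$, uniformly over plants and weights. For multi-input plants with process noise, independent subcarriers and freely chosen constant receiver gains, we prove a data-rate theorem: the infimum of $\sum_j(1-\beta_j)\log(1+P_j)$ over the average powers $P_j$ that permit mean-square stabilization is $(2+o(1))\log M$. The converse also covers pilots and coding, so uncoded pilot-free control attains the noncoherent Shannon limit to first order. The main obstacle is that long deep fades are too likely to be tolerated in mean square. We show that the edges of the Doppler spectrum reveal such fades well in advance, which lets the controller prepare for them at negligible average cost.
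\end{abstract}

\section{Introduction}

\subsection{Background}

\IEEEPARstart{A}{wireless} networked control system (WNCS) sends its commands through a channel whose gain changes over time. The controller needs channel state information (CSI) to compensate for this gain, and CSI is usually obtained from pilots. Tang, Li, Stavrou and Kountouris~\cite{tang} proposed to remove the pilots. The controller knows what it sent and sees how the plant moved, so every command already measures the channel.

The quality of that measurement depends on the command. Small commands reveal little, and large commands turn small prediction errors into large disturbances. During a deep fade the controller also loses its authority while the plant keeps growing. Without fading, the least stabilizing signal-to-noise ratio (SNR) for a single-input plant is $M^2-1$, where $M$ is the product of the magnitudes of the unstable poles~\cite{bmf,fms}. We ask for the corresponding law under unknown fading: \emph{What is the best performance that any pilot-free controller can achieve, and could pilots or coding do better?}

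\subsection{Prior Art}

The framework of~\cite{tang} combines a Kalman predictor with a Riccati-type control law for Gauss--Markov fading. Its stability statement assumes that the Riccati equation is solvable. Its value function omits the effect of a command on later prediction errors, which is the subject of dual control~\cite{ah,wjh}. We retain the information structure of~\cite{tang} and optimize over all policies. As the fading model we take a class containing Clarke's model, which~\cite{tang} uses to motivate its Gauss--Markov correlation coefficient.

Data-rate theorems show that stabilization requires $2\log M$ nats per slot for a complex plant~\cite{ne,tm}. Shannon capacity is generally not sufficient for mean-square stability, because rare channel events matter~\cite{sm}. Exact conditions are known for unknown gains that are independent over time~\cite{akg,elia,rs}. For power-constrained fading channels, the closest results are those of Xu et al.~\cite{xu} and of Su, Gupta and Chesi~\cite{sgc}. They use an encoder and a decoder, take the fading to be independent or finite-state Markov, and supply CSI at no charge.

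Without CSI, Lapidoth~\cite{lap} proved that the peak-limited capacity of stationary Gaussian fading grows as $(1-\beta)\log\mathrm{SNR}$, where $\beta$ is the measure of the set on which the Doppler density is positive. This result uses long codes and depends on typical channel behavior. To our knowledge, it was not known whether the same pre-log can be attained under a mean-square stability requirement, with or without coding.

\subsection{Main Contributions}

All results concern band-limited Rayleigh fading (Assumption~\ref{as}) and fully observed, controllable plants of a given order.

\begin{itemize}
\item[1)] \textbf{Optimal cost of pilot-free control.} For single-input plants disturbed only by receiver noise, we determine the optimal quadratic cost up to a factor $M^{o(1)}$. It is $M^{2\beta/(1-\beta)}$ times the LQG cost, for every $\beta\in(0,1)$ (Theorem~\ref{th:cost}).

\item[2)] \textbf{Anticipation of deep fades.} We identify the fades that threaten mean-square stability and construct an alarm for them. Its lead time is a large multiple of $\log\mathrm{SNR}$, and the probability of an alarm decays faster than every power of the SNR (Theorem~\ref{th:alarm}). This is the main new ingredient of the controller.

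\item[3)] \textbf{A noncoherent data-rate theorem.} For multi-input plants with process noise, independent subcarriers and adjustable constant receiver gains, we determine to first order the least total rate $\sum_j(1-\beta_j)\log(1+P_j)$ that permits stabilization (Theorem~\ref{th:rate}). Pilots, coding and output feedback cannot improve it to this order.
\end{itemize}

\emph{Notation:} Boldface letters denote vectors and matrices, and $\bx_0^k=(\bx_0,\dots,\bx_k)$. Logarithms are natural. The unit circle $\TT$ carries normalized arc length; $|E|$ is the measure of $E\subset\TT$, and $\int$ is taken with respect to this measure. For a finite set $T\subset\mathbb Z$, $|T|$ is its cardinality, $\bh_T=(h_k)_{k\in T}$, and $|\ell|=\sum_{k\in T}\ell_k$ for $\ell\in[0,\infty)^T$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest magnitude of an entry, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. Differential entropy is $\mathsf h(\cdot)$.

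\section{System Model}

\subsection{Dynamic Plant and Wireless Link}

After demodulation of an orthogonal frequency-division multiplexing (OFDM) link, the system is
\begin{align}\label{eq:plant}
\bx_{k+1}=\bA\bx_k+\bB\mathbf G\by_k+\bw_k,\qquad y_{j,k}=h_{j,k}u_{j,k}+n_{j,k},\quad j=1,\dots,N.
\end{align}
Here $\bx_k\in\mathbb C^S$, the pair $(\bA,\bB)$ is controllable, and $\mathbf G$ is a constant diagonal matrix of receiver gains. The noises $n_{j,k}\sim\mathcal{CN}(0,1)$ and $\bw_k\sim\mathcal{CN}(\mathbf 0,\mathbf W)$ are independent and identically distributed (i.i.d.), and $\bx_0\sim\mathcal{CN}(\mathbf 0,\sigma_x^2\bI)$ with $\sigma_x>0$. The initial state, the noises and the $N$ fading processes are mutually independent. Instability is measured by
\[
M=M(\bA)=\prod_{i=1}^S\max\{1,|\lambda_i(\bA)|\}.
\]

\subsection{Fading Model}

We drop the subcarrier index when it plays no role.

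\begin{assumption}[Band-Limited Rayleigh Fading]\label{as}
The process $h$ is stationary, circularly symmetric Gaussian and of unit variance. It has a spectral density $f$, so that $\E|\sum_i c_ih_{k-i}|^2=\int|\sum_ic_iz^i|^2f$. There is a finite union $\Omega\subset\TT$ of disjoint closed arcs of positive length, with $\beta=|\Omega|\in(0,1)$, such that $f>0$ almost everywhere on $\Omega$ and $f=0$ elsewhere.
\end{assumption}

The density may be unbounded. Clarke's model with maximum Doppler frequency $f_D$ and slot length $T_s$ satisfies the assumption whenever $\beta=2f_DT_s\in(0,1)$. Gauss--Markov fading does not.

\subsection{Pilot-Free Policies}

A \emph{pilot-free policy} chooses $\mathbf u_k$ from $(\bx_0^k,\mathbf u_0^{k-1})$, possibly at random. It knows the model but receives no other information about the fading. Every transmitted signal, including any excitation, acts on the plant and counts toward the average powers
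\[
P_j=\limsup_{K\to\infty}\frac1K\sum_{k<K}\E|u_{j,k}|^2 .
\]
A policy is \emph{stabilizing} if these powers and $\limsup_K\frac1K\sum_{k<K}\E\|\bx_k\|^2$ are finite.

\section{Single-Input Plants}

\subsection{Problem Formulation}

\begin{problem}[Optimal Control]\label{pr:cost}
Let $N=1$, $\bB=\bb$, $\mathbf G=1$, $\mathbf W=\mathbf 0$ and $\bQ\succ0$. Find the infimum $J^*$, over pilot-free policies, of
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\big[\bx_k^H\bQ\bx_k+|u_k|^2\big].
\]
\end{problem}

Let $J_0$ be the same infimum when $h_k\equiv1$. This is the classical LQG cost.

\begin{theorem}[Optimal Pilot-Free Cost]\label{th:cost}
Under Assumption~\ref{as}, for every $\varepsilon>0$ there is $C=C(f,S,\varepsilon)$ such that, for every controllable $(\bA,\bb)$ of order $S$ and every $\bQ\succ0$, the value of Problem~\ref{pr:cost} satisfies
\begin{align}
C^{-1}M^{\frac{2\beta}{1-\beta}-\varepsilon}\le\frac{1+J^*}{1+J_0}\le C\,M^{\frac{2\beta}{1-\beta}+\varepsilon}.
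\end{align}
The upper bound is attained by Algorithm~\ref{alg}.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:cost}.\end{IEEEproof}

In particular, every such plant has finite pilot-free cost. The rest of this section constructs the controller. For use in Section~\ref{sec:multi}, we consider the slightly more general loop
\begin{align}\label{eq:loop}
\bx_{k+1}=\bA\bx_k+\bb y_k+\bze_k,\qquad y_k=h_ku_k+n_k,
\end{align}
with Gaussian $\bx_0$ and an information filtration $(\cF_k)$ that satisfies the following conditions.
\begin{itemize}
\item[(H1)] The variables $\bx_k$, $u_k$ and $y_{k-1}$ are $\cF_k$-measurable. The $n_k$ are i.i.d.\ $\mathcal{CN}(0,1)$, and $n_k$ is independent of $(\cF_k,h)$. The process $\bze$ is independent of $h$.
\item[(H2)] Given $\cF_k$, the process $h$ is proper complex Gaussian. Its covariance is at most the one obtained from $y_0^{k-1}$ by treating the realized inputs as constants.
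\end{itemize}
Condition (H2) holds whenever the observations are linear in the fading gains, have independent Gaussian noise, and have coefficients determined by earlier observations. Indeed, the likelihood is then the same as for constant coefficients. Problem~\ref{pr:cost} is the case $\bze=\mathbf 0$ and $\cF_k=\sigma(\bx_0^k)$.

\subsection{Channel Prediction and Fade Anticipation}

\noindent\textbf{One-step prediction.}
As in~\cite{tang}, we use the conditional mean $\hat h_k$ of $h_k$ given $\cF_k$. Let $\sigma_k^2$ be the conditional variance. Then
\begin{align}\label{eq:innov}
y_k=\hat h_ku_k+\sqrt{V_k}\,\nu_k,\qquad V_k=1+\sigma_k^2|u_k|^2,
\end{align}
where $\nu_k\sim\mathcal{CN}(0,1)$ is independent of $\cF_k$. Hence the $\nu_k$ are i.i.d.

Fix a small $\eta>0$ and put $\gamma=1-\beta-\eta$. The controller will keep $|u_k|^2\ge\rho$, where $\rho=e^\Lambda$ is large. The next lemma is a finite-memory form of the noisy prediction estimate used in~\cite{lap}.

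\begin{lemma}[Prediction with Logarithmic Memory]\label{le:pred}
There is an integer $r=r(\Omega,\eta)$ with the following property for all large $\rho$. If the $r\lceil\log\rho\rceil$ samples preceding $h_k$ are observed in independent noises of variance at most $1/\rho$, then $h_k$ can be predicted with mean-square error at most $\rho^{-\gamma}$.
\end{lemma}
\begin{IEEEproof}
The function $\beta+\eta/2-1_\Omega$ has positive mean and finitely many jumps. It therefore exceeds some real trigonometric polynomial of mean zero by a positive margin. Write that polynomial as $2\operatorname{Re}g$, where $g$ is a polynomial in $z$ with $g(0)=0$. A long enough Taylor polynomial $q_0$ of $e^g$ satisfies $q_0(0)=1$ and $\log|q_0|^2\le\beta+\eta/2-1_\Omega$ on $\TT$. Let $r$ be its degree. The prediction-error filter $q=q_0^{\lceil\Lambda\rceil}$ has error at most $\int|q|^2f+\rho^{-1}\int|q|^2\le(1+e)\rho^{-\gamma-\eta/2}$.
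\end{IEEEproof}

Define
\begin{align}\label{eq:par}
\kappa=\frac2{\eta\beta},\quad \rho_+=\rho^{\kappa/\gamma},\quad \tau=r\lceil\log\rho_+\rceil,\quad L=\big\lceil r\lceil\Lambda\rceil/\eta\big\rceil,\quad m=\tau+2SL .
\end{align}
The lengths $\tau$, $L$ and $m$ are of order $\Lambda$. By Lemma~\ref{le:pred}, transmitting at power $\rho_+$ for $\tau$ slots lowers the prediction error to $\rho^{-\kappa}$. Such a boost is affordable only if it is very rare, and it must start $\tau$ slots before it is needed.

\noindent\textbf{Cheap fades.}
Let $T\subset\mathbb Z$ be finite and let $\ell\in[0,\infty)^T$ be a profile of fade depths. For a spectral density $g$, let $\bR_g$ be the associated covariance matrix on $T$, and put
\begin{align}
\bD_\ell=\Diag\big(\sqrt{e^{\ell_k}-1}\big)_{k\in T},\qquad \Phi_g(\ell)=\log\det(\bI+\bD_\ell\bR_g\bD_\ell).
\end{align}
For $g=1_E$ we write $\bR_E$ and $\Phi_E$. Note that $\Phi_\TT(\ell)=|\ell|$, and that $\Phi_g(\ell)$ is increasing in $g$ and in $\ell$. We say that $(T,\ell)$ \emph{occurs} if $\|\bD_\ell\bh_T\|_\infty\le1$. Markov's inequality gives
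\begin{align}\label{eq:occ}
\Pr\big((T,\ell)\text{ occurs}\big)\le e^{|T|}\,\E e^{-\|\bD_\ell\bh_T\|^2}=e^{|T|-\Phi_f(\ell)} .
\end{align}

Informally, a fade of profile $\ell$ multiplies the squared state by an extra factor $e^{|\ell|}$. For independent samples its probability offsets this factor. For band-limited samples the probability can be much larger, because a few small samples force others to be small. This motivates the following definitions.

A \emph{chain} is a finite nonempty $T\subset\mathbb Z$ whose consecutive elements differ by at most $2S$. A \emph{pattern} is a pair $(T,\ell)$ in which $T$ is a chain, $|T|\le L$, and $\ell\in\{0,1,\dots,\lfloor\Lambda\rfloor\}^T$. A pattern is \emph{cheap} if
\begin{align}\label{eq:cheap}
\Phi_\Omega(\ell)\le|\ell|-\eta\Lambda|T| .
\end{align}
An \emph{alarm} is raised in slot $t$ if some cheap pattern with $\min T=t+\tau$ satisfies
\begin{align}\label{eq:alarm}
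\Pr\big(\|\bD_\ell\bh_T\|_\infty\le3\Lambda^2\,\big|\,\cF_t\big)>e^{-\Lambda^3}.
\end{align}
The threshold is so low that a cheap fade almost never arrives without an alarm. Nevertheless, alarms are rare.

\begin{theorem}[Anticipation of Cheap Fades]\label{th:alarm}
Let Assumption~\ref{as}, (H1) and (H2) hold, and suppose that $|u_k|^2\ge\rho$ for all $k$. There is $t_0=t_0(\rho)$ such that, for every $q>0$ and all $\rho$ large enough in terms of $f,S,\eta,q$,
\[
\sup_{t\ge t_0}\Pr(\text{alarm in slot }t)\le\rho^{-q}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:alarm}.\end{IEEEproof}

The proof has two parts. First, a cheap fade must suppress the components of $h$ near the edges of $\Omega$. Second, those components can be predicted $m$ slots ahead, even when $h$ itself cannot.

\subsection{Solution to Problem~\ref{pr:cost}}

\noindent\textbf{Nominal feedback.}
Let $\bF$ be the deadbeat gain, so that $\bA_F=\bA+\bb\bF$ is nilpotent. Put $v_k=\bF\bx_k$, and let $d_k=y_k-v_k$ be the deviation of the received command from $v_k$. For $k\ge S$,
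\begin{align}\label{eq:fir}
\bx_k=\sum_{i=1}^S\bA_F^{i-1}(\bb d_{k-i}+\bze_{k-i}),\qquad v_k=\sum_{i=1}^Sa_id_{k-i}+\omega_k,
\end{align}
where $a_i=\bF\bA_F^{i-1}\bb$ and $\omega_k=\sum_{i=1}^S\bF\bA_F^{i-1}\bze_{k-i}$. With $a_0=1$, the matrix determinant lemma gives $\sum_{i=0}^Sa_iz^i=\det(\bI-z\bA)$. Hence $\Gamma=\sum_{i=1}^S|a_i|$ satisfies $1+\Gamma\le2^SM$. Take $\eta$ so small that $\mu=\frac{1-\beta}2-(S+4)\eta>0$, and set
\begin{align}\label{eq:rho}
\rho=\max\{\rho_0,\Gamma^{1/\mu}\},
\end{align}
where $\rho_0$ is a large constant that does not depend on the plant.

\noindent\textbf{Excitation through the plant.}
Adding a probe of size $\sqrt\rho$ to each command would be too costly, since the loop amplifies it by a factor of order $\Gamma$. We add a much smaller term $\xi_k$ and let this amplification produce the required power. The term is chosen to prevent cancellation in the current command and in the known parts of the next $S$ commands:
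\[
v_{k,0}=v_k,\qquad v_{k,i}=\sum_{j=i+1}^Sa_jd_{k+i-j}\quad(1\le i\le S).
\]

\begin{algorithm}[t]
\caption{Pilot-Free Control with Fade Anticipation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Use \eqref{eq:par} and \eqref{eq:rho}, take $t_0$ from Theorem~\ref{th:alarm}, and set $t_1=t_0+m$.
\For{$k=0,1,2,\dots$}
\State \textbf{$\bullet$ Anticipation Step:}
\State If $k\ge t_0$ and \eqref{eq:alarm} raises an alarm in slot $k$, mark slots $k,\dots,k+m-1$ as \emph{boosted}.
\State Set $\rho_k=\rho_+$ if slot $k$ is boosted, and $\rho_k=\rho$ otherwise.
\State Set $\bar\sigma_k^2=\rho^{-\kappa}$ if slots $k-\tau,\dots,k$ are all boosted, and $\bar\sigma_k^2=\rho^{-\gamma}$ otherwise.
\State \textbf{$\bullet$ Control Step:}
\State $\theta_k=\min\{1,\bar\sigma_k/|\hat h_k|\}$,\quad $\phi_k=|\hat h_k|\sqrt{\rho_k}\;1\{|v_k|<\Lambda|\hat h_k|\sqrt{\rho_k}\}$,
\State $s_k=\Lambda^3\big(\theta_k|v_k|+\rho^{-\mu}\sqrt{\rho_k}\big)+\phi_k$.
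\If{$k<t_1$ or $\theta_k>\Lambda^{-3}$}
\State Send $u_k=\sqrt{\rho_k}$.
\Else\ (the slot is \emph{active})
\State Take the least $\xi_k\in\{0,4s_k,\dots,4(S+1)s_k\}$ with $|v_{k,i}+a_i\xi_k|\ge2|a_i|s_k$ for $i=0,\dots,S$.
\State Send $u_k=(v_k+\xi_k)/\hat h_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each of the $S+1$ constraints on $\xi_k$ in Algorithm~\ref{alg} excludes at most one of the $S+2$ candidates, so the algorithm is well defined.

\begin{theorem}[Closed-Loop Performance]\label{th:alg}
Consider \eqref{eq:loop} with $(\bA,\bb)$ controllable, under Assumption~\ref{as}, (H1) and (H2). Given $\varepsilon>0$, take $\eta$ small enough in terms of $\beta,S,\varepsilon$. Let $2<p'<p\le2+\eta$, and take $\rho_0$ large enough in terms of $f,S,\eta,p,p'$. Suppose that $\sup_k\|\bze_k\|_p<\infty$ and $\sup_{k\ge S}\|\omega_k\|_p\le\rho^{-\mu}$. Then Algorithm~\ref{alg} keeps $\bx_k$ and $y_k$ bounded in $L^{p'}$ and $u_k$ bounded in $L^2$, and
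\begin{align}
\limsup_k\E|d_k|^2\le CM^{\frac{2\beta}{1-\beta}+\varepsilon},\qquad \limsup_k\E|u_k|^2\le CM^{\frac2{1-\beta}+\varepsilon},
\end{align}
where $C$ depends on the plant only through $S$.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{ap:prod} and~\ref{ap:alg}.\end{IEEEproof}

\section{Extension to Multi-Input Plants over OFDM}\label{sec:multi}

We return to \eqref{eq:plant} with arbitrary $N$ and $\mathbf W\succeq0$. Subcarrier $j$ satisfies Assumption~\ref{as} with density $f_j$ and bandwidth $\beta_j$. As in the resource-allocation formulation of Qiu, Gu and Chen~\cite{qgc}, the division of resources among the inputs is part of the design.

\begin{problem}[Minimum Total Rate]\label{pr:rate}
Find the infimum $\mathcal R^*$ of $\sum_{j=1}^N(1-\beta_j)\log(1+P_j)$ over constant diagonal gains $\mathbf G$ and stabilizing pilot-free policies.
\end{problem}

\begin{theorem}[Noncoherent Data-Rate Theorem]\label{th:rate}
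For every $\varepsilon>0$ there is $C=C(f_1,\dots,f_N,S,\varepsilon)$ such that, for every controllable $(\bA,\bB)$ of order $S$ and every $\mathbf W\succeq0$,
\begin{align}
(2-\varepsilon)\log M-C\le\mathcal R^*\le(2+\varepsilon)\log M+C .
\end{align}
The upper bound is attained with $\sup_k\E\|\bx_k\|^2<\infty$. The lower bound remains valid if the controller also observes $\by_0^{k-1}$ and the actuator replaces $\mathbf G\by_k$ by an arbitrary function of $\by_0^k$.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{ap:conv} and~\ref{ap:rate}.\end{IEEEproof}

For $N=1$, the least stabilizing power is therefore $M^{2/(1-\beta)+o(1)}$. This is the power at which Lapidoth's rate $(1-\beta)\log P$ equals the entropy rate $2\log M$ of the plant.

\begin{remark}[Schemes Covered by the Converse]
The last assertion of Theorem~\ref{th:rate} includes every scheme that sends pilots or codewords over the same subcarriers and processes them at the actuator, provided that their energy counts toward $P_j$.
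\end{remark}

\section{Comparison with Constant-Power Pilots}

A conventional design cannot attain this exponent when the fading is slow. Consider $x_{k+1}=ax_k+h_ku_k+n_k$. Suppose that a separate pilot gives the controller $r_k=\sqrt P\,h_k+z_k$, with independent i.i.d.\ noise $z_k\sim\mathcal{CN}(0,1)$, and that $u_k=F_kx_k$, where $F_k$ is any function of $r_0^k$.

\begin{proposition}[Pilot Power for Gain Scheduling]\label{pp:pilot}
Under Assumption~\ref{as}, such a controller can be stabilizing only if $P\ge\beta(|a|^{2/\beta}-1)$.
\end{proposition}
\begin{IEEEproof}
Since $x_0$ is independent of the channel and the noises, $\E|x_K|^2\ge\sigma_x^2\,\E\prod_{k<K}|a+F_kh_k|^2$. Change measure so that the pilot vector $\mathbf r$ is standard Gaussian and independent of $\bh=h_0^{K-1}$. The expectation becomes
\[
\E\Big[e^{-P\|\bh\|^2}\,\Big|e^{\sqrt P\,\mathbf r^H\bh}\prod_{k<K}(a+F_k(\mathbf r)h_k)\Big|^2\Big].
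\]
The expression inside the modulus is holomorphic in $\bh$ and equals $a^K$ at $\bh=\mathbf 0$. Averaging over the rotations $\bh\mapsto e^{it}\bh$ gives the lower bound $|a|^{2K}/\det(\bI+P\bR_f)$. Stability implies $\E|x_K|^2=O(K)$. Szeg\H{o}'s theorem and Jensen's inequality then give $2\log|a|\le\int\log(1+Pf)\le\beta\log(1+P/\beta)$.
\end{IEEEproof}

For $\beta=0.1$, this design needs a pilot power of order at least $|a|^{20}$. Algorithm~\ref{alg} needs a total power of $|a|^{20/9+o(1)}$.

\section{Conclusions and Future Work}

For band-limited Rayleigh fading and plants of fixed order, we found the exponent of the optimal single-input pilot-free cost and a first-order data-rate theorem for multi-input plants. Both are attained by uncoded commands, with rare power boosts triggered by advance warnings of deep fades.

The results are sharp in the exponent only. Our constants are large and depend on the plant order, the power constraint is an average one, and we make no claim that the alarm can be computed efficiently. Open questions include bounds that are uniform in the order, the quadratic cost with general process noise or several inputs, and correlated subcarriers.

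\appendices

\section{Preliminaries}

Throughout the proofs of Theorems~\ref{th:alarm} and~\ref{th:alg}, $\rho$ is large. The symbol $o(1)$ refers to $\rho\to\infty$ with $f,S,\eta,p,p'$ fixed, uniformly in all other quantities. We use two classical facts.

\emph{Szeg\H{o}'s theorem}~\cite{gs}. For a stationary process with density $g$, the error of predicting one sample from the preceding $i$ samples decreases to $\exp\int\log g$ as $i\to\infty$. The determinant of $\bR_g$ on $K$ consecutive slots is the product of these errors over $0\le i<K$.

\emph{Bernstein--Markov inequality}~\cite[Thm.~3.2.3 and Sec.~4.1]{st}. Let $E$ be a finite union of closed arcs of positive length, and let $g$ be integrable and positive almost everywhere on $E$. Then $\max_E|q|^2\le e^{o(m)}\int_E|q|^2g$, uniformly over polynomials $q$ of degree at most $m$.

Apply the second fact with $g=f$ and with $g=1$. On any window of $m=O(\Lambda)$ slots, and for any fixed such $E\subset\Omega$, we obtain
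\begin{align}\label{eq:bm}
\bR_\Omega\preceq\rho^{o(1)}\bR_f,\qquad \bR_{f1_E}\preceq\rho^{o(1)}\bR_E,\qquad \Phi_f(\ell)\ge\Phi_\Omega(\ell)-o(\Lambda)|T| .
\end{align}

Call $\delta>0$ \emph{admissible} if $1/\delta$ is an integer and $\delta$ is smaller than the measure of every arc and every gap of $\Omega$. Put $\Omega^\delta=\Omega\cap e^{2\pi i\delta}\Omega$. This removes a strip of measure $\delta$ from one end of each arc.

\begin{lemma}[Properties of the Fade Exponent]\label{le:phi}
The following hold for every finite $T$ and every $\ell\in[0,\infty)^T$.
\begin{itemize}
\item[(a)] $\Phi_\Omega(c\ell)\le c\,\Phi_\Omega(\ell)$ for $0\le c\le1$.
\item[(b)] For every $\beta'<\beta$ there is $C=C(f,\beta')$ with $\Phi_f(\ell)\ge\beta'|\ell|-C|T|$.
\item[(c)] $\Phi_\Omega(\ell)-\Phi_{\Omega^\delta}(\ell)\ge\delta\big(|\ell|-\Phi_\Omega(\ell)\big)$ for admissible $\delta$.
\end{itemize}
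\end{lemma}
\begin{IEEEproof}
If $|E|<1$, then $0\preceq\bR_E\prec\bI$. With $\mathbf L=(\bI-\bR_E)^{-1}\bR_E\succeq0$, the expansion in principal minors familiar from determinantal measures~\cite{lyons} gives
\[
e^{\Phi_E(\ell)}=\det(\bI-\bR_E)\sum_{X\subset T}\det(\mathbf L_X)\exp\sum_{k\in X}\ell_k .
\]
The coefficients are nonnegative, so $\Phi_E$ is convex. It vanishes at $\ell=0$, which proves (a). Its partial derivatives there equal $|E|$, so $\Phi_E(\ell)\ge|E||\ell|$. Choose $c_0\in(0,1)$ so that $E=\{f\ge c_0\}$ has measure at least $\beta'$. Then $\Phi_f\ge\Phi_E+|T|\log c_0$, which proves (b).

Part (c) is a covering argument in the spirit of Shearer's inequality~\cite{cgfs}. For $\mathbf Y\succeq0$, the increment $\log\det(\bI+\mathbf X+\mathbf Y)-\log\det(\bI+\mathbf X)$ decreases in $\mathbf X\succeq0$. Hence $E\mapsto\Phi_E(\ell)$ is submodular. It is also rotation invariant, because rotating $E$ conjugates $\bR_E$ by a diagonal unitary matrix, which commutes with $\bD_\ell$.

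Let $\chi=e^{2\pi i\delta}$ and $E_j=\bigcup_{i=0}^j\chi^i\Omega$. Since $E_j\cap\chi^{j+1}\Omega\supset\chi^j\Omega^\delta$, these properties give
\[
\Phi_{E_{j+1}}(\ell)-\Phi_{E_j}(\ell)\le\Phi_\Omega(\ell)-\Phi_{\Omega^\delta}(\ell).
\]
Sum over $0\le j<1/\delta$, and use $E_0=\Omega$ and $E_{1/\delta}=\TT$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:alarm}}\label{ap:alarm}

Put $c=2^{-11}$. We first show that conditioning on the past removes the edge strips from the spectrum.

\begin{lemma}[Predictability of the Band Edges]\label{le:edge}
There are an admissible $\delta$, independent of $\rho$, and a time $t_0(\rho)$ with the following property. If $t\ge t_0$ and $|u_k|^2\ge\rho$ for all $k<t$, then the conditional covariance $\boldsymbol\Sigma$ of $h_t^{t+m-1}$ given $\cF_t$ satisfies
\[
\boldsymbol\Sigma\preceq\rho^{o(1)}\bR_{\Omega^\delta}+\rho^{-c}\bI .
\]
\end{lemma}
\begin{IEEEproof}
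Let $l=\lfloor c\Lambda\rfloor$. The ratio $l/m$ has a positive limit, so we can fix an admissible $\delta$ with $\alpha:=2\pi\delta\le l/(e^2m)$ for all large $\rho$.

Let $\Psi(z)=\sum_k\psi_kz^k$ be the outer function on the unit disk whose boundary modulus is $1$ on $\Omega$ and $\rho^{-1/4}$ elsewhere. Thus $|\Psi|=\rho^{-H/4}\le1$, where $H$ is the harmonic measure of $\TT\setminus\Omega$. Define
\begin{align*}
\Psi_1(z)&=\sum_{j<l}\frac{(\alpha z)^j}{j!}\Psi^{(j)}\big((1-\alpha)z\big)=\sum_{k\ge0}\psi_k\Pr\big(\mathrm{Bin}(k,\alpha)<l\big)z^k,\\
\Psi_2(z)&=\sum_{k<m}\psi_k\Pr\big(\mathrm{Bin}(k,\alpha)\ge l\big)z^k .
\end{align*}
For $z\in\TT$, Cauchy's estimate on the disk of radius $\alpha$ about $(1-\alpha)z$ gives $|\Psi_1(z)|\le l$. Since $|\psi_k|\le1$, we also have $|\Psi_2(z)|\le m(em\alpha/l)^l\le me^{-l}$.

Now let $z\in\Omega\setminus\Omega^\delta$, and let $z'$ be within $\alpha/2$ of $(1-\alpha)z$. Then $1-|z'|^2\ge\alpha/2$, and the neighboring gap contains an arc of measure $\delta$ lying within distance $4\alpha$ of $z'$. The Poisson formula gives
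\[
H(z')\ge\delta\,\frac{\alpha/2}{16\alpha^2}=\frac1{64\pi}\ge\frac1{256}.
\]
Hence $|\Psi(z')|\le\rho^{-2c}\le e^{-2l}$. Cauchy's estimate with radius $\alpha/2$ now gives $|\Psi_1(z)|\le2^le^{-2l}\le e^{-l}$.

The first $m$ Taylor coefficients of $\Psi_1+\Psi_2$ are those of $\Psi$. Therefore $U=(\Psi_1+\Psi_2)/\Psi$ is bounded and analytic, and $U=1+O(z^m)$. Almost everywhere,
\[
|U|\le l+1\ \text{ on }\Omega,\qquad |U|\le(m+1)e^{-l}\ \text{ on }\Omega\setminus\Omega^\delta,\qquad |U|\le(l+1)\rho^{1/4}\ \text{ on }\TT .
\]

Consider $\sum_{j<m}q_jh_{t+m-1-j}$ with $\sum_j|q_j|^2=1$, and put $q(z)=\sum_jq_jz^j$. Suppose first that all samples before slot $t$, back to $-\infty$, are observed in noise of variance $1/\rho$. The filter $q(1-U)$ is bounded and analytic and uses only those samples. As a predictor, it has error at most
\[
\int|qU|^2f+\rho^{-1}\int|qU|^2\le(l+1)^2\int_{\Omega^\delta}|q|^2f+m(m+1)^2e^{-2l}+(l+1)^2\rho^{-1/2}.
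\]
By \eqref{eq:bm}, this is at most $\rho^{o(1)}\int_{\Omega^\delta}|q|^2+\frac12\rho^{-c}$. The $m\times m$ error covariance based on the last $t$ samples converges, as $t\to\infty$, to the one based on the infinite past. Choose $t_0$ so that the difference is at most $\frac12\rho^{-c}\bI$, and apply (H2).
\end{IEEEproof}

Fix a cheap pattern $(T,\ell)$ with $\min T=t+\tau$. Then $T\subset[t,t+m)$. Let $\mathcal A\in\cF_t$ be the event that this pattern satisfies \eqref{eq:alarm}.

Given $\cF_t$, we can write $\bh_T=\hat\bh+\boldsymbol\Sigma_T^{1/2}\mathbf z$ with $\mathbf z$ standard Gaussian. The ellipsoid $\{\hat\bh+\boldsymbol\Sigma_T^{1/2}\mathbf z:\|\mathbf z\|\le\Lambda^2\}$ fails to contain $\bh_T$ with conditional probability at most $2^Le^{-\Lambda^4/2}<e^{-\Lambda^3}$. On $\mathcal A$, it must therefore meet the box in \eqref{eq:alarm}. Consequently, on $\mathcal A$ and with conditional probability at least $1/2$,
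\begin{align}\label{eq:split}
\bh_T=\bh'+\boldsymbol\Sigma_T^{1/2}\mathbf z',\qquad \|\bD_\ell\bh'\|_\infty\le3\Lambda^2,\quad\|\mathbf z'\|\le2\Lambda^2 .
\end{align}

Put $\bD=\bD_{c\ell}$, $\boldsymbol\Xi=\bI+\bD\bR_{\Omega^\delta}\bD$ and $X=\boldsymbol\Xi^{-1/2}\bD\bh_T$. We have $\bD\preceq\bD_\ell$ and $\bD^2\preceq\rho^c\bI$, so Lemma~\ref{le:edge} gives $\bD\boldsymbol\Sigma_T\bD\preceq\rho^{o(1)}\boldsymbol\Xi$. Hence \eqref{eq:split} implies $\|X\|^2\le R$, for a deterministic $R=\rho^{o(1)}\ge1$.

The vector $X$ is a fixed linear function of $h$. Its unconditional law is centered Gaussian, whatever the policy, and its covariance $\mathbf C$ satisfies
\begin{align*}
\log\det(\bI+\mathbf C)&=\log\frac{\det(\boldsymbol\Xi+\bD\bR_f\bD)}{\det\boldsymbol\Xi}\ge\Phi_f(c\ell)-\Phi_{\Omega^\delta}(c\ell)\\
&\ge\delta\big(c|\ell|-\Phi_\Omega(c\ell)\big)-o(\Lambda)|T|\ge(c\delta\eta-o(1))\Lambda|T| .
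\end{align*}
The second line uses \eqref{eq:bm}, Lemma~\ref{le:phi}(c), Lemma~\ref{le:phi}(a) and \eqref{eq:cheap}. It follows that
\[
\Pr(\mathcal A)\le2\Pr(\|X\|^2\le R)\le2e\,\E e^{-\|X\|^2/R}\le\frac{2eR^{|T|}}{\det(\bI+\mathbf C)}\le\rho^{-(c\delta\eta-o(1))|T|}.
\]

There are at most $(2S(\Lambda+1))^j=\rho^{o(1)j}$ patterns of size $j$ with a given first slot. Moreover, $\Phi_\Omega(\ell)\ge|\ell|+|T|\log\lambda_{\min}(\bR_\Omega)$. Chains of bounded size have finitely many shapes, and $\bR_\Omega\succ0$ on each. So the least size $j_0$ of a cheap pattern tends to infinity with $\rho$. The probability of an alarm is at most $\sum_{j\ge j_0}\rho^{-c\delta\eta j/2}$, which is eventually smaller than any fixed power of $1/\rho$. \hfill$\blacksquare$

\section{Products of Relative Prediction Errors}\label{ap:prod}

We first check the power floor in Algorithm~\ref{alg}. In an active slot, $|v_k+\xi_k|\ge2s_k$, and hence $|v_k|\le(2S+3)|v_k+\xi_k|$. If $\phi_k>0$, the first inequality gives $|u_k|\ge\sqrt{\rho_k}$. If $\phi_k=0$, the second does. Thus $|u_k|^2\ge\rho_k$ in every slot, and Theorem~\ref{th:alarm} applies. By Lemma~\ref{le:pred} and (H2), for $k\ge t_1$,
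\begin{align}\label{eq:floor}
\sigma_k\le\bar\sigma_k,\qquad\bar\sigma_k|u_k|\ge1,\qquad\sqrt{V_k}\le2\bar\sigma_k|u_k| .
\end{align}

The relative errors $\theta_k$ depend on the whole closed loop. We compare them with a process that depends on $h$ alone. Let $\ell^*_k=\lfloor\log^+|h_k|^{-2}\rfloor$. Call slot $k$ \emph{covered} if it belongs to a cheap pattern that occurs, and define
\[
Y_k=\begin{cases}\min\{1,\rho^{-\kappa}e^{\ell^*_k}\}&\text{if $k$ is covered,}\\ \min\{1,\rho^{-\gamma}e^{\ell^*_k}\}&\text{otherwise.}\end{cases}
\]

\begin{lemma}[Product Bound]\label{le:Y}
For every chain $T$, of any size, and every $p\in[2,2+\eta]$,
\[
\Big\|\prod_{k\in T}Y_k^{1/2}\Big\|_p\le\rho^{-(\mu+\eta)|T|}.
\]
\end{lemma}
\begin{IEEEproof}
Consider the event that $(\min\{\ell_k^*,\lceil\kappa\Lambda\rceil\})_{k\in T}$ equals a given vector $\ell$. There are $\rho^{o(1)|T|}$ such events. On each, $(T,\ell)$ occurs, so \eqref{eq:occ} bounds its probability.

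Put $\ell_k'=\min\{\ell_k,\lfloor\Lambda\rfloor\}$. Split $T$ into consecutive groups of $L$ elements, with the first group possibly smaller. Each group, with the restriction of $\ell'$, is a pattern that occurs. Let $T'$ be the union of the groups that are not cheap. For $k\in T'$ we have $Y_k\le\rho^{-\gamma}e^{\ell_k'}$. The other slots are covered, so $Y_k\le\min\{1,\rho^{-\kappa}e^{\ell_k}\}\le\rho^{-1}e^{\ell_k/\kappa}$. Therefore
\begin{align}\label{eq:Ybound}
\log\prod_{k\in T}Y_k\le-\gamma\Lambda|T|+|\ell'_{T'}|+|\ell|/\kappa .
\end{align}

We next show that $\Phi_f$ is almost additive over groups. Introduce the auxiliary process $g_k=h_k+\rho^{-1/2}z_k$, with independent standard Gaussian $z_k$. Let $e_i$ be its mean-square prediction error from $i$ past samples. By Szeg\H{o}'s theorem and dominated convergence,
\[
e_\infty=\exp\int\log(f+1/\rho)\ge\max\{\rho^{-1},\rho^{-(1-\beta)-o(1)}\}.
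\]
We always have $e_i\le2$, and Lemma~\ref{le:pred} gives $e_i\le2\rho^{-\gamma}$ for $i\ge r\lceil\Lambda\rceil$. For an interval of $j\le2SL$ slots, the mutual information between $g$ on the interval and its entire past is thus
\begin{align}\label{eq:mi}
\sum_{i<j}\log\frac{e_i}{e_\infty}\le\eta L\log(2\rho)+2SL(\eta+o(1))\Lambda=(2S+1+o(1))\eta\Lambda L .
\end{align}

Up to the entropy of the noise, $\Phi_f(\ell'_{T'})$ is the entropy of the vector $\bD_{\ell'}\bh_{T'}$ observed in standard Gaussian noise. It equals the sum of the corresponding quantities for the groups in $T'$, minus the mutual information between each group and the earlier ones. Since $e^{\ell'_k}-1\le\rho$, these observations are degraded versions of $g_k$. Each mutual information is therefore bounded by \eqref{eq:mi}, and each nonzero term belongs to a group of size $L$. Using \eqref{eq:bm} and the failure of \eqref{eq:cheap} on these groups, we get
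\[
\Phi_f(\ell)\ge\Phi_f(\ell'_{T'})\ge|\ell'_{T'}|-(2S+2+o(1))\eta\Lambda|T| .
\]
Lemma~\ref{le:phi}(b) also gives $\Phi_f(\ell)\ge\frac\beta2|\ell|-C|T|$. Average these two bounds with weights $1-\eta$ and $\eta$. Since $|\ell'_{T'}|\le\Lambda|T|$ and $\eta\beta/2=1/\kappa$,
\[
\Phi_f(\ell)\ge|\ell'_{T'}|+|\ell|/\kappa-(2S+3+o(1))\eta\Lambda|T| .
\]
Combine this with \eqref{eq:occ} and \eqref{eq:Ybound}, and sum over $\ell$. The result is
\[
\E\prod_{k\in T}Y_k\le\rho^{-(1-\beta-(2S+5)\eta)|T|}.
\]
Finally, $Y_k\le1$ gives $\|\prod Y_k^{1/2}\|_p\le(\E\prod Y_k)^{1/p}$, and $1/p\ge1/2-\eta/4$. The claim follows from the definition of $\mu$.
\end{IEEEproof}

\begin{lemma}[Comparison]\label{le:Z}
There are random variables $Z_k\ge1$ such that $\theta_k^2\le\Lambda^5Y_kZ_k$ for $k\ge t_1$. For each fixed $q>0$ and all large $\rho$, they satisfy $\E\prod_{k\in T}Z_k^q\le2^{|T|}$ for every finite $T\subset[t_1,\infty)$.
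\end{lemma}
\begin{IEEEproof}
For $t\ge t_0$, let $\mathcal M_t$ be the event that no alarm is raised in slot $t$, although some cheap pattern with $\min T=t+\tau$ satisfies $\|\bD_\ell(y_i/u_i)_{i\in T}\|_\infty\le1+\Lambda^2$. This event belongs to $\cF_{t+m}$. Note that
\begin{align}\label{eq:obs}
\sqrt{e^{\ell_i}-1}\,\big|y_i/u_i-h_i\big|\le|n_i| .
\end{align}
So on $\mathcal M_t$, either $|n_i|>\Lambda^2$ for some $i\in[t,t+m)$, or one of the box events in \eqref{eq:alarm} takes place. There are $e^{O(\Lambda\log\Lambda)}$ patterns with the given first slot, whence
\[
\Pr(\mathcal M_t\mid\cF_t)\le me^{-\Lambda^4}+e^{O(\Lambda\log\Lambda)-\Lambda^3}\le e^{-\Lambda^3/2}.
\]

Call slot $k\ge t_1$ \emph{bad} if any of three causes is present: $|\nu_k|>\Lambda^2$; $|n_i|>\Lambda^2$ for some $i$ with $|i-k|\le m$; or $\mathcal M_t$ holds for some $t\in(k-m,k]$. Put $Z_k=\rho^\kappa$ on bad slots and $Z_k=1$ otherwise. On bad slots the comparison holds because $Y_k\ge\rho^{-\kappa}$.

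Suppose that $k$ is not bad. By \eqref{eq:innov} and \eqref{eq:floor},
\[
|h_k-\hat h_k|=|\sqrt{V_k}\,\nu_k-n_k|/|u_k|\le3\Lambda^2\bar\sigma_k .
\]
Hence $\theta_k\le4\Lambda^2\min\{1,\bar\sigma_k/|h_k|\}$. If $k$ is covered by $(T,\ell)$, put $t=\min T-\tau\in(k-m,k-\tau]$. By \eqref{eq:obs}, the pattern meets the condition in the definition of $\mathcal M_t$. Since $\mathcal M_t$ fails, an alarm was raised in slot $t$, and so $\bar\sigma_k^2=\rho^{-\kappa}$. If $k$ is not covered, we use $\bar\sigma_k^2\le\rho^{-\gamma}$. In both cases $\theta_k^2\le16e\Lambda^4Y_k\le\Lambda^5Y_k$.

Any set $T'$ contains $j\ge|T'|/(3m)$ slots that are at least $3m$ apart. If all are bad, at least $j/3$ share a cause. For a fixed cause, each slot contributes a factor of at most $3me^{-\Lambda^3/2}$ to the probability. This follows from independence for the first two causes and from successive conditioning for the third. Thus
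\[
\Pr(\text{all slots of $T'$ are bad})\le3^j\big(3me^{-\Lambda^3/2}\big)^{j/3}\le e^{-\Lambda^3|T'|/(21m)}.
\]
Since $m=O(\Lambda)$, this is at most $\rho^{-q\kappa|T'|}$ for large $\rho$. Summing over the possible sets $T'\subset T$ of bad slots proves the moment bound.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:alg}}\label{ap:alg}

\emph{Step 1: One-slot bounds.}
Let $k\ge t_1$. In an active slot, $\bar\sigma_k|u_k|=\theta_k|v_k+\xi_k|\le(4S+5)\Lambda^{-3}s_k$. By \eqref{eq:innov} and \eqref{eq:floor},
\begin{align}\label{eq:act}
|d_k-\xi_k|\le\Lambda^{-2}|\nu_k|s_k .
\end{align}
In an inactive slot, $\Lambda^3\theta_k>1$ and $|\hat h_k|<\Lambda^3\bar\sigma_k$. Since $\bar\sigma_k\le\rho^{-\mu}$, we get $|v_k|+|\hat h_ku_k|\le s_k$ and $\bar\sigma_k|u_k|\le\Lambda^{-3}s_k$. In both cases,
\begin{align}\label{eq:one}
|u_k|\le s_k/\bar\sigma_k,\qquad|d_k|\le(4S+4+|\nu_k|)s_k .
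\end{align}

\emph{Step 2: The term $\phi_k$ is seldom needed.}
Assume for now that $\Gamma=\rho^\mu$. Let $k\ge t_1+S$, and suppose that the preceding $S$ slots are active and have $|\nu_{k-i}|\le\Lambda^2$. Put $\pi_i=\sum_{j=i}^Sa_jd_{k-j}$, so that $v_{k-i,i}=\pi_{i+1}$.

Let $z=\pi_{i+1}+a_i\xi_{k-i}$. The choice of $\xi_{k-i}$ gives $|z|\ge2|a_i|s_{k-i}$ and $|\pi_{i+1}|\le(2S+3)|z|$. By \eqref{eq:act}, $|\pi_i-z|\le|a_i|s_{k-i}\le|z|/2$. Hence
\[
|\pi_i|\ge|a_i|s_{k-i},\qquad|\pi_i|\ge|\pi_{i+1}|/(4S+6).
\]
Some $|a_i|$ is at least $\Gamma/S$, and $s_{k-i}\ge\Lambda^3\sqrt\rho/\Gamma$. Therefore
\[
|\pi_1|\ge S^{-1}(4S+6)^{-S}\Lambda^3\sqrt\rho\ge\Lambda^2\sqrt\rho+1 .
\]
Since $v_k=\pi_1+\omega_k$, it follows that $\phi_k=0$ if, in addition, slot $k$ is not boosted, $|\hat h_k|\le\Lambda$ and $|\omega_k|\le1$.

Let $\mathcal E_k$ be the event that slot $k$ is boosted, or $|\hat h_k|>\Lambda$, or $\max_{1\le i\le S}|\nu_{k-i}|>\Lambda^2$. Outside $\mathcal E_k$ we have $\phi_k\le\Lambda\sqrt\rho$, and an inactive slot has $\Lambda^3\theta_{k-i}>1$. So in all cases
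\[
\phi_k\le\Lambda^4\sqrt\rho\sum_{i=1}^S\theta_{k-i}+\Lambda\sqrt\rho\,|\omega_k|+|\hat h_k|\sqrt{\rho_+}\,1_{\mathcal E_k}.
\]
Conditional Jensen's inequality gives $\E e^{|\hat h_k|^2/2}\le2$. Together with Theorem~\ref{th:alarm}, this shows that $\Pr(\mathcal E_k)$ decays faster than every power of $\rho$, uniformly in $k$.

\emph{Step 3: A linear recursion.}
Insert \eqref{eq:fir}, \eqref{eq:one} and the last display into the definition of $s_k$. For $k\ge t_1+S$,
\begin{align}\label{eq:rec}
s_k\le\Lambda^4\rho^\mu\theta_k\sum_{i=1}^S(1+|\nu_{k-i}|)s_{k-i}+\Lambda^4\sqrt\rho\sum_{i=1}^S\theta_{k-i}+2\Lambda\sqrt\rho\,|\omega_k|+\Delta_k ,
\end{align}
where $\Delta_k=\Lambda^3\rho^{-\mu}\sqrt{\rho_k}+|\hat h_k|\sqrt{\rho_+}1_{\mathcal E_k}$. By Step 2, $\|\Delta_k\|_q\le\rho^{1/2-\mu+o(1)}$ for each fixed $q$.

Iterate \eqref{eq:rec}. This bounds $s_k$ by a sum over paths $k=k_0>k_1>\dots>k_j$ with steps of at most $S$. There are at most $S^j$ paths with $j$ steps. Each has the weight
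\[
\prod_{i<j}\Lambda^4\rho^\mu\theta_{k_i}(1+|\nu_{k_{i+1}}|).
\]
The weight multiplies the last three terms of \eqref{eq:rec} at time $k_j$ if $k_j\ge t_1+S$, and the initial value $s_{k_j}$ otherwise. In every resulting product the indices of the factors $\theta$ are distinct and differ consecutively by at most $2S$. This remains true when a factor $\theta_{k_j-i}$ is included.

Apply Lemma~\ref{le:Z} and H\"older's inequality with $1/p'=1/p+3/q$. The product of the $Y^{1/2}$ is estimated in $L^p$ by Lemma~\ref{le:Y}. The product of the $Z^{1/2}$, the product of the independent factors $1+|\nu|$, and $\Delta_{k_j}$ are estimated in $L^q$. A factor $|\omega_{k_j}|$ joins the $L^p$ term, where the norms multiply because $\omega$ is independent of $h$. Each path that ends at or after $t_1+S$ thus contributes at most
\[
\rho^{-(\eta-o(1))j}\,\rho^{1/2-\mu+o(1)}
\]
to $\|s_k\|_{p'}$.

By \eqref{eq:loop} and \eqref{eq:one}, the initial values are bounded by $B(1+\sum_{i<t_1+S}\|\bze_i\|)$, where $B$ has moments of all orders. The same estimate applies to paths ending at them, with a different finite prefactor. Those paths have $j\ge(k-t_1-S)/S$, so their total contribution tends to zero. Summing the geometric series gives
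\begin{align}\label{eq:s}
\sup_{k\ge t_1}\|s_k\|_{p'}<\infty,\qquad\limsup_k\|s_k\|_{p'}\le C\rho^{1/2-\mu+\eta}.
\end{align}
If $\Gamma<\rho^\mu$, then $\rho=\rho_0$. In this case take $\mathcal E_k$ to be the whole sample space. Then \eqref{eq:rec} holds with $\|\Delta_k\|_q$ bounded independently of the plant, and \eqref{eq:s} follows again.

\emph{Step 4: Conclusion.}
The variable $\nu_k$ is independent of $s_k$, so \eqref{eq:one} gives $\|d_k\|_{p'}\le C\|s_k\|_{p'}$. By \eqref{eq:fir}, $\bx_k$ and $y_k$ are bounded in $L^{p'}$. Theorem~\ref{th:alarm} gives $\|1/\bar\sigma_k\|_{q'}\le2\rho^{\gamma/2}$ for $1/q'=1/2-1/p'$. Hence $\|u_k\|_2\le2\rho^{\gamma/2}\|s_k\|_{p'}$, and
\[
\limsup_k\E|d_k|^2\le C\rho^{\beta+(2S+10)\eta},\qquad\limsup_k\E|u_k|^2\le C\rho^{1+(2S+10)\eta}.
\]
Finally, $\rho\le CM^{1/\mu}$, and $1/\mu\to2/(1-\beta)$ as $\eta\to0$. \hfill$\blacksquare$

\section{Proof of the Lower Bound in Theorem~\ref{th:rate}}\label{ap:conv}

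We combine the usual entropy argument for data-rate theorems~\cite{ne,fms} with an output-density bound of the kind used in~\cite{lm}. Consider any stabilizing scheme, with output feedback and a decoder allowed. Let $\Theta$ consist of $\bx_0$, the process $\bw$ and the private randomness of the controller. Put $\by=\by_0^{K-1}$.

Let $\bx^u$ be the unstable part of the state, with dynamics matrix $\bA_u$. The difference $\bx^u_K-\bA_u^K\bx^u_0$ is a function of $(\by,\bw)$, and $\E\|\bx_K\|^2=O(K)$. Therefore
\[
\mathsf h(\bx_0^u\mid\by,\bw)+2K\log M=\mathsf h(\bx_K^u\mid\by,\bw)\le O(\log K).
\]
Since $I(\Theta;\by)\ge I(\bx_0^u;\by\mid\bw)$, it follows that
\begin{align}\label{eq:dr}
2K\log M\le I(\Theta;\by)+O(\log K).
\end{align}

Given $\Theta$, the inputs are functions of past outputs. Given also those outputs, the $y_{j,k}$ are independent Gaussians whose variances $V_{j,k}$ are the same as for constant inputs. With $\ell_{j,k}=\log(1+|u_{j,k}|^2)$, the Cholesky factorization of the output covariance gives $\sum_{k<K}\log V_{j,k}=\Phi_{f_j}(\ell_j)$. Define
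\[
\bar\ell_j=\frac1K\sum_{k<K}\E\ell_{j,k},\qquad\bar v_j=\frac1K\sum_{k<K}\E\log V_{j,k}.
\]
Then $\mathsf h(\by\mid\Theta)=K\sum_j(\bar v_j+\log\pi e)$.

For small $\eta>0$, comparison with the density $\frac\eta\pi(1+|y|^2)^{-1-\eta}$ gives
\[
\mathsf h(y_{j,k})\le\log\frac\pi\eta+(1+\eta)\E\log(1+|y_{j,k}|^2)\le(1+\eta)\E\ell_{j,k}+C .
\]
Here we used $1+|y|^2\le(1+|u|^2)(1+|h|^2+|n|^2)$. By \eqref{eq:dr} and Lemma~\ref{le:phi}(b), for all large $K$,
\begin{align}\label{eq:two}
2\log M\le\sum_j\big[(1+\eta)\bar\ell_j-\bar v_j\big]+C,\qquad\bar v_j\ge(\beta_j-\eta)\bar\ell_j-C,
\end{align}
where $C$ depends only on the spectra and $\eta$. Jensen's inequality gives $\limsup_K\bar\ell_j\le\log(1+P_j)$. Hence
\begin{align}\label{eq:pow}
2\log M\le\sum_j(1-\beta_j+2\eta)\log(1+P_j)+C .
\end{align}
Taking $\eta$ small proves the bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:cost}}\label{ap:cost}

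Put $\bq_i=\bQ^{1/2}\bA_F^{i-1}\bb$ and $\mathcal Q=\sum_{i=1}^S\|\bq_i\|^2$. By \eqref{eq:fir}, $\bQ^{1/2}\bx_k=\sum_i\bq_id_{k-i}$ for $k\ge S$, under every policy. Theorem~\ref{th:alg} therefore gives
\begin{align}\label{eq:up}
1+J^*\le C(M^2+\mathcal Q)M^{\frac{2\beta}{1-\beta}+\varepsilon}.
\end{align}

Now consider any policy of finite cost. It is stabilizing because $\bQ\succ0$. By \eqref{eq:pow}, its power satisfies $1+P\ge C^{-1}M^{2/(1-\beta)-\varepsilon}$. Eliminating $\bar\ell$ from \eqref{eq:two} and applying Jensen's inequality gives
\begin{align}\label{eq:V}
\bar V:=\liminf_K\frac1K\sum_{k<K}\E V_k\ge\liminf_Ke^{\bar v}\ge C^{-1}M^{\frac{2\beta}{1-\beta}-\varepsilon}.
\end{align}

We convert this into a state cost by the classical minimum-variance argument. Some coordinate $g(z)$ of $\sum_i\bq_iz^i$ has $\int|g|^2\ge\mathcal Q/S$. Reflect its zeros out of the open unit disk, and remove those at the origin. This gives a polynomial $g^o$ of degree at most $S$ with $|g^o|=|g|$ on $\TT$ and $|g^o(0)|^2\ge4^{-S}\mathcal Q/S$.

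Truncate $d$ to the slots $0,\dots,K-1$. The conditional variance of $d_k$ given the past is $V_k$. By Parseval's identity,
\[
\E\sum_k|(g*d)_k|^2=\E\sum_k|(g^o*d)_k|^2\ge|g^o(0)|^2\sum_{k<K}\E V_k .
\]
For $S\le k\le K$, the term $(g*d)_k$ is a coordinate of $\bQ^{1/2}\bx_k$. Since $\bb d_k=\bx_{k+1}-\bA_F\bx_k$, the remaining terms contribute $O(1+\sum_{k=K-S}^K\E\|\bx_k\|^2)$. This is bounded along a subsequence, because the policy is stabilizing. The average state cost is thus at least $4^{-S}\mathcal Q\bar V/S$. Together with \eqref{eq:V} and the power bound,
\begin{align}\label{eq:low}
1+J^*\ge C^{-1}(M^2+\mathcal Q)M^{\frac{2\beta}{1-\beta}-\varepsilon}.
\end{align}

For $h_k\equiv1$, the same argument applies with $V_k=1$. In that case \eqref{eq:dr} and $I(\Theta;\by)\le\sum_k\log(1+\E|u_k|^2)$ give $1+P\ge M^2$. Conversely, the policy $u_k=\bF\bx_k$ has cost $\sum_{i=1}^S|a_i|^2+\mathcal Q$. Hence $1+J_0$ is within a factor depending only on $S$ of $M^2+\mathcal Q$. The theorem follows from \eqref{eq:up} and \eqref{eq:low}. \hfill$\blacksquare$

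\section{Proof of the Upper Bound in Theorem~\ref{th:rate}}\label{ap:rate}

We use Wonham's decomposition~\cite{won} and a scaling of the inputs, as in~\cite{qgc}. Let $\mathcal V_j$ be the smallest $\bA$-invariant subspace containing the first $j$ columns of $\bB$. If $\mathcal V_j=\mathcal V_{j-1}$, give input $j$ zero power and zero gain, and discard it. Renumber the remaining inputs $1,\dots,N$, and write $\mathbf G=\Diag(g_1,\dots,g_N)$. In a basis adapted to these subspaces,
\[
\bx^j_{k+1}=\sum_{l\ge j}\big(\bA_{jl}\bx^l_k+g_l\bb_{jl}y_{l,k}\big)+\bw^j_k .
\]
Each pair $(\bA_{jj},\bb_{jj})$ is controllable, and $M=\prod_jM(\bA_{jj})$.

Take $\eta$ small enough for every subcarrier and every order up to $S$, and put $p_j=2+\eta j/(N+1)$. We design the loops in the order $j=N,\dots,1$. Loop $j$ uses the filtration generated by the blocks $\bx^l$ with $l\ge j$. Suppose that the loops $l>j$ are fixed, and that their states and outputs are bounded in $L^{p_{j+1}}$.

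The block triangular matrix $(\bb_{il})_{i,l\ge j}$ has full column rank. The observed state increments therefore determine
\[
y'_k=y_{j,k}+\mathbf c_j^H\bw_k/g_j=h_{j,k}u_{j,k}+n'_k ,
\]
where $\mathbf c_j$ does not depend on the gains. For large $g_j$, the i.i.d.\ noise $n'_k$ has variance $\varsigma^2\in[1,2]$. Moreover,
\[
\bx^j_{k+1}=\bA_{jj}\bx_k^j+g_j\bb_{jj}y'_k+\bze'_k,\qquad
\bze'_k=\sum_{l>j}\big(\bA_{jl}\bx^l_k+g_l\bb_{jl}y_{l,k}\big)+\bw^j_k-\bb_{jj}\mathbf c_j^H\bw_k .
\]
The process $\bze'$ is bounded in $L^{p_{j+1}}$, is independent of $h_j$, and does not depend on $g_j$.

Divide $\bx^j$ and $\bze'$ by $g_j\varsigma$, and divide $u_j$ and $y'$ by $\varsigma$. The result is a loop of the form \eqref{eq:loop} satisfying (H1). It satisfies (H2) because its observations are linear in the gains $h_l$, $l\ge j$, with adapted coefficients and independent Gaussian noise. For large $g_j$, the condition on $\omega$ in Theorem~\ref{th:alg} also holds.

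Apply that theorem with $p=p_{j+1}$ and $p'=p_j$. It shows that $\bx^j$ and $y_j$ are bounded in $L^{p_j}$, which completes the induction, and that
\[
P_j\le C\,M(\bA_{jj})^{\frac2{1-\beta_j}+\varepsilon}.
\]
Summing $(1-\beta_j)\log(1+P_j)$ over $j$ gives $\mathcal R^*\le(2+\varepsilon)\log M+C$. \hfill$\blacksquare$

\end{document}
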